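# A Larger Inference Budget Can Hurt: Sharp Low-Noise Accuracy Bounds for Relaxed Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed supervision (Steinhardt and Liang, 2015) replaces hard output constraints by penalties. It fits the model and the penalties together, subject to a budget $\tau$ on the expected number of rejection samples. Its known guarantees omit this budget. We analyze the global optima of the budgeted population objective when the model is unrestricted and every constraint is relaxed. For each fixed $\tau>1$, as the conditional entropy of the output tends to zero, the worst-case exact-match accuracy (with ties broken favorably) tends to $\max(2-\tau,0)$. The worst-case probability of passing even the relaxed constraints tends to $\tau^{-1/2}$. Both guarantees deteriorate as the budget grows. The examples attaining them are two-component mixtures, and they persist in a well-specified two-parameter model. We also show that, at low entropy, the budget needed to guarantee good accuracy again has order $1+\varepsilon|\mathcal Y|$, where $\varepsilon$ is the Bayes error and $\mathcal Y$ is the output space.

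## 1 Introduction

Suppose that a model writes programs, and that each training example lists the desired results of $k$ tests. A sampled program will rarely match all $k$ results, so the likelihood is expensive to optimize. Steinhardt and Liang (2015) address this by charging a finite penalty $\beta_j$ for failing the $j$th test. Small penalties make rejection sampling fast, and infinite penalties restore the original supervision. They minimize the relaxed loss over both the model and the penalties, allowing on average $\tau$ samples per example.

Two results support this method. Let $L^*$ be the optimal unrelaxed log-loss. For fixed penalties, the minimizer of the relaxed loss has error at most $L^*/(1-e^{-\beta_{\min}})$ (their Proposition 3.1). If the penalties are also optimized and the model is well specified, the relaxed model recovers the data distribution (their Proposition 3.3). Neither result involves the budget. One would hope that they extend approximately to the budgeted problem when $L^*$ is small, and that the approximation improves with $\tau$.

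We show that they do not, and we determine what replaces them. We consider a favorable setting: unlimited data, global optimization, an unrestricted model, and $L^*\to0$. All constraints are relaxed, and the worst case ranges over all data distributions and all $k$.

- **Exact matches.** The worst-case accuracy is $\max(2-\tau,0)$, with ties broken favorably. For every $\tau>2$ there are instances on which all optima are deterministic and wrong on every input, although $L^*/(1-e^{-\beta_{\min}})\to0$.
- **Relaxed matches.** The worst-case acceptance probability is $\tau^{-1/2}$. On one family of instances, the limiting accuracy is an explicit, strictly decreasing function of $\tau$, and every wrong prediction is the complement of the most likely output.
- **Recovery.** A budget of order $1+\varepsilon|\mathcal Y|$ restores accuracy, and this order cannot be reduced. It is the cost of guessing uniformly at random on the atypical examples.

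The failure comes from an exchange that the joint objective rewards. Rare, noisy examples dominate the sampling cost. Moving probability toward them frees up budget, which can be spent on larger penalties, and larger penalties lower the loss. The rare examples thereby acquire a weight that does not shrink with their frequency.

Section 2 sets up the problem and Section 3 states the results. The proofs are in the appendices.

## 2 Framework

Let $p^*(x,y)$ be a distribution on a finite set $\mathcal X\times\mathcal Y$ with $p^*(x)>0$ for all $x$, where $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_k$ and $|\mathcal Y_j|\ge2$. The $j$th constraint asks that a prediction agree with $y$ in coordinate $j$.

A latent-variable model affects the quantities below only through the law of its predicted output. We therefore write $z\in\mathcal Y$ for the prediction and $q(z\mid x)$ for its law. The *unrestricted model* consists of all such $q$. It is well specified, and its optimal log-loss $L^*$ is the conditional entropy of $y$ given $x$. The Bayes error is $\varepsilon=1-\mathbb E[\max_y p^*(y\mid x)]$, and $\varepsilon\le L^*$.

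**The budgeted problem.** For $\beta\in[0,\infty]^k$, define

$$
w(z,y)=\prod_{j:\,z_j\ne y_j}e^{-\beta_j},\qquad a(x,y)=\sum_z q(z\mid x)\,w(z,y),
$$

$$
A(\beta)=\sum_{j=1}^k\log\bigl(1+(|\mathcal Y_j|-1)e^{-\beta_j}\bigr).
$$

The relaxed likelihood is $e^{-A(\beta)}a(x,y)$. The rejection sampler draws $z\sim q(\cdot\mid x)$ and accepts it with probability $w(z,y)$, so it needs $1/a(x,y)$ draws in expectation. The population version of the problem of Steinhardt and Liang is

$$
\begin{aligned}
\text{minimize}\quad &L(q,\beta)=A(\beta)-\mathbb E_{p^*}[\log a(x,y)]\\
\text{subject to}\quad &C(q,\beta)=\mathbb E_{p^*}[1/a(x,y)]\le\tau .
\end{aligned}\tag{1}
$$

Their framework also allows some constraints $\mathbb T$ to be enforced exactly. We take $\mathbb T\equiv1$, as in their statistical analysis.

An *optimum* means a global minimizer of (1) over the unrestricted model. One exists for every $\tau\ge1$, since the domain is compact, $L$ and $C$ are lower semicontinuous, and $\beta=0$ is feasible. We measure *accuracy* and *relaxed accuracy* by

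$$
\operatorname{acc}=\mathbb E_{p^*}[q(y\mid x)],\qquad \operatorname{racc}=\mathbb E_{p^*}[a(x,y)]\ge\operatorname{acc}.
$$

Call coordinate $j$ *active* if $\beta_j>0$. Overwriting predictions in inactive coordinates leaves $a$ unchanged, so it turns an optimum into another optimum.

**Two examples.** Let $\mathcal Y=\{0,1\}^k$, fix $\rho\in(0,1/4)$, and put $\eta=k^{-2}$. Let $\nu_c$ be the law of the string $c$ after each bit is flipped independently with probability $\rho$. A *noisy* input $x$ has a center $c(x)$, and

$$
p^*(\cdot\mid x)=(1-\eta)\,\delta_{\mathbf 0}+\eta\,\nu_{c(x)}. \tag{2}
$$

We call these the *common* and *rare* components. A *clean* input has only the common component: $p^*(\cdot\mid x)=\delta_{\mathbf 0}$. Let $\alpha$ be the probability of a noisy input.

**Example 2.1 (Distant center).** There is one input. It is noisy, with center $\mathbf 1=(1,\dots,1)$. Thus $\alpha=1$.

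**Example 2.2 (Adjacent centers).** Fix $\alpha\in(0,1]$. Each input $x\in\{1,\dots,k\}$ is noisy, has probability $\alpha/k$, and has the unit vector $e_x$ as its center. Any remaining probability goes to one clean input.

In both examples $L^*=O(1/k)$, and always predicting $\mathbf 0$ has accuracy at least $1-k^{-2}$.

**Optimality conditions.** The budget acts by reweighting the data, as the following form of the Fritz John conditions shows. Sums over $y$ are restricted to the support of $p^*(\cdot\mid x)$.

**Lemma 2.3.** *At any optimum there are $\gamma_0,\gamma_1\ge0$, not both zero, with the following properties. Define*

$$
r=\frac{\gamma_0}{a}+\frac{\gamma_1}{a^2},\qquad F_x(z)=\sum_y p^*(y\mid x)\,r(x,y)\,w(z,y),\qquad C_x=\mathbb E[1/a\mid x],
$$

*and the measure $J(x,y,z)=p^*(x,y)\,r(x,y)\,q(z\mid x)\,w(z,y)$.*

*(i) The distribution $q(\cdot\mid x)$ is supported on maximizers of $F_x$, and $\max_zF_x(z)=\gamma_0+\gamma_1C_x$.*

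*(ii) If the alphabets are binary and all penalties are finite, then $J(z_j\ne y_j)\ge\gamma_0/(1+e^{\beta_j})$ for every $j$, with equality for active $j$.*

## 3 Analysis

Our main result gives the worst case of (1) in the low-noise limit.

**Theorem 3.1.** *For every fixed $\tau>1$,*

$$
\lim_{\ell\downarrow0}\ \inf_{L^*\le\ell}\ \max_{\text{optima}}\ \operatorname{acc}=\max(2-\tau,0),
\qquad
\lim_{\ell\downarrow0}\ \inf_{L^*\le\ell}\ \max_{\text{optima}}\ \operatorname{racc}=\frac1{\sqrt\tau}.
$$

*The infima range over all $k$, $\mathcal X$, $\mathcal Y$ and $p^*$, and the model is unrestricted. The second identity also holds with the minimum over optima in place of the maximum.*

We first give the guarantees and then show that the two examples attain them.

### 3.1 What the budgeted problem guarantees

**Proposition 3.2.** *For any instance and any $\tau\ge1$, every optimum satisfies*

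$$
\operatorname{racc}\ge(1-\varepsilon)^2/\sqrt\tau .
$$

*After its inactive coordinates are overwritten with those of a most likely output, it also satisfies*

$$
\operatorname{acc}\ge2(1-\varepsilon)-\tau .
$$

The same proof shows that if the budget is removed and $q$ is optimized at any fixed positive penalties, then $\operatorname{acc}\ge1-2\varepsilon$. The failures below are therefore caused by the budget acting on $q$. Small penalties alone cannot produce them.

### 3.2 Effect of a larger budget

In the next two theorems, $\rho$ and $\alpha$ are fixed and $k\to\infty$ along any sequence. The budget $\tau=\tau_k$ may be constant or growing, provided that

$$
\tau_k\to\tau_\infty\in(1,\infty],\qquad \log\tau_k=o(k). \tag{3}
$$

We read $1/\infty$ as $0$.

**Theorem 3.3.** *Consider Example 2.1 under (3). For all large $k$, every optimum has $\beta_{\min}=\Omega(\log k/k)$ and*

$$
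q=u\,\delta_{\mathbf 0}+(1-u)\,\delta_{\mathbf 1}.
$$

*The quantities $u$, $\operatorname{acc}$ and $\operatorname{racc}$ all converge to the unique root $u_*\in(1/\tau_\infty,1)$ of*

$$
u^2-1/\tau_\infty=2\rho\,(1-u)(u-1/\tau_\infty). \tag{4}
$$

*This root is strictly decreasing in $\tau_\infty$ and satisfies $\tau_\infty^{-1/2}\le u_*\le\tau_\infty^{-1/2}+2\rho$.*

For $\rho=0.01$, equation (4) gives the following values.

| Budget $\tau_\infty$ | 2 | 10 | 100 | $\infty$ |
|---|---|---|---|---|
| Limiting accuracy | 0.71 | 0.32 | 0.11 | 0.02 |

All the remaining probability goes to $\mathbf 1$, which has exponentially small probability under $p^*$.

For intuition, suppose that the penalties are small and sum to $B$. They reduce $A(\beta)$ by about $B/2$, and they multiply the cost of the rare component by about $e^{\rho B}$. Each unit of log-cost saved on the rare component is therefore worth $1/(2\rho)$ units of loss, whatever the value of $\eta$. The proof shows that no other choice of model or penalties does better than making this exchange.

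### 3.3 Losing every exact match

In Theorem 3.3 the common output keeps some probability, because otherwise its own sampling cost would exceed the budget. This protection disappears when the rare center is close to the common output.

**Theorem 3.4.** *Consider Example 2.2 under (3), and suppose that*

$$
\alpha\Bigl(2\rho+\frac1{\tau_\infty-1}\Bigr)<1-2\rho. \tag{5}
$$

*For all large $k$, every optimum has $\beta_{\min}=\Omega(\log k/k)$ and predicts $e_x$ with probability one on each noisy input $x$. Its accuracy is $1-\alpha+\alpha k^{-2}(1-\rho)^k$.*

**Corollary 3.5.** *For every $\tau_0>2$ there are $\rho,c>0$ such that, for all large $k$ and all $\tau\in[\tau_0,e^{ck}]$, every optimum in Example 2.2 with $\alpha=1$ has accuracy $k^{-2}(1-\rho)^k$.*

In both theorems $L^*/(1-e^{-\beta_{\min}})=O(1/\log k)$, while the error stays bounded away from zero. Hence the relative loss bound of Steinhardt and Liang does not extend to (1), even up to a constant factor.

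**Small models.** Treat $\eta$ and $\rho$ in (2) as free parameters in $[0,1]$. This gives the closure of a two-parameter latent exponential family, whose features are the component indicator and the number of flipped bits. The family contains $p^*$ and all the optima above. Theorems 3.3 and 3.4 therefore hold for it, and for every model class containing it.

**Large samples.** Fix an instance from either theorem and replace $p^*$ by the empirical distribution of $n$ independent samples. Almost surely, this changes $L$ and $C$ by uniform factors $1+o(1)$ as $n\to\infty$, since both are sums of nonnegative terms. A population optimum becomes strictly feasible when its penalties are slightly decreased. By lower semicontinuity, every limit point of the empirical optima is then a population optimum.

### 3.4 Amount of inference needed to recover

A sufficiently large budget does restore accuracy. The next result identifies its scale.

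**Proposition 3.6.** *(i) Let $0<\mu<1/2$ satisfy $(1-\mu)e^{-L^*}>1/2$. If $\tau\ge2+\varepsilon|\mathcal Y|/\mu$, then every optimum has $\operatorname{acc}\ge(1-\mu)e^{-L^*}$.*

*(ii) For every $\xi\in(0,1/2)$, there is a sequence of instances with $|\mathcal Y|\to\infty$, $L^*\to0$ and $\varepsilon=1/\log^2|\mathcal Y|$, together with budgets $\tau\ge(\xi^2-o(1))\,\varepsilon|\mathcal Y|$, for which every optimum has $\operatorname{acc}\le2\xi+o(1)$.*

## 4 Related Work and Discussion

**Relaxed supervision.** The closest earlier lower bound is Lemma 3.2 of Steinhardt and Liang (2015). It obtains zero accuracy at fixed penalties with $\beta_{\min}<L^*$, by adding a latent state that satisfies all but one constraint for every output. Our examples have no such state. Their penalties are chosen by the method itself and satisfy $\beta_{\min}\gg L^*$, and the normalizer $A(\beta)$ is exact. Raghunathan et al. (2016) point out the lack of approximation guarantees for relaxations of this kind, and give moment estimators for a class of linear problems. We know of no earlier determination of the worst-case accuracy of (1).

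**Mixtures and rate–distortion theory.** At fixed $\beta$ and without a budget, (1) is a nonparametric mixture likelihood problem. Lemma 2.3(i) extends the usual optimality condition for that problem (Lindsay, 1983), which also appears in rate–distortion theory (Blahut, 1972). Rose (1994) studies the concentration of rate–distortion solutions on discrete sets of points.

**Search costs and reweighting.** The expected time to find a target $y\sim p$ by independent guesses is minimized by guessing from $q\propto\sqrt p$ (Cohen and Shenker, 2002; Press, 2009). Our Lemma B.1 adapts the Cauchy–Schwarz argument for this rule to relaxed matching. The cost $C$ is also an exponential moment of the per-example loss, and such moments are known to emphasize outliers (Li et al., 2021). Ghosh and Chaudhuri (2019) find that a misspecified moment constraint can put outsized weight on an extreme observation. What is particular to (1) is that optimizing $\beta$ keeps the constraint binding, however rare the noisy component is.

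**Scope.** Our results concern global optima with $\mathbb T\equiv1$ and a budget on expected cost. They do not describe the iterates of a particular optimization algorithm. They also require some noise: if $L^*=0$, the true model with $\beta=\infty$ has cost one and loss zero. Theorem 3.1 shows that this noiseless behavior is not stable uniformly in the size of the output. It would be interesting to know which choices of exact constraints $\mathbb T$ make it stable.

## A Proofs for Section 2

*Proof of Lemma 2.3.* Feasibility gives $a>0$ on the support of $p^*$. So $L$ and $C$ are smooth in $q$ near the optimum, and also in $\beta$ when $\beta$ is finite.

Consider the convex cone of directions that preserve the simplex constraints and $\beta\ge0$, holding $\beta$ fixed if it has an infinite entry. No such direction strictly decreases both $L$ and $C$ to first order. The image of the cone under $(dL,dC)$ can therefore be separated from the open negative quadrant. This gives $\gamma_0,\gamma_1\ge0$, not both zero, such that $\gamma_0L+\gamma_1C$ has nonnegative derivative in every direction of the cone.

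The partial derivative of this function in $q(z\mid x)$ is $-p^*(x)F_x(z)$, and $\sum_zq(z\mid x)F_x(z)=\gamma_0+\gamma_1C_x$. This proves (i). For binary alphabets, the partial derivative in $\beta_j$ is $J(z_j\ne y_j)-\gamma_0/(1+e^{\beta_j})$, which proves (ii). □

## B Proofs for Section 3

### B.1 The guarantees

*Proof of Proposition 3.2.* Choose a most likely output $y^\circ$ for each $x$, and overwrite the inactive coordinates accordingly. This does not change $\operatorname{racc}$. Apply Lemma 2.3 to the resulting optimum. Fix $x$, and write $p=p^*(y^\circ\mid x)$, $a^\circ=a(x,y^\circ)$, $r^\circ=r(x,y^\circ)$ and $F_{\max}=\gamma_0+\gamma_1C_x$.

We have

$$
\gamma_0+\gamma_1C_x\ge F_x(y^\circ)\ge p\Bigl(\frac{\gamma_0}{a^\circ}+\frac{\gamma_1}{(a^\circ)^2}\Bigr).
$$

So either $1\ge p/a^\circ$ or $C_x\ge p/(a^\circ)^2$. Since $C_x\ge1\ge p$, both cases give $a^\circ\ge p/\sqrt{C_x}$. By the Cauchy–Schwarz and Jensen inequalities,

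$$
\operatorname{racc}\ge\mathbb E\Bigl[\frac{p^2}{\sqrt{C_x}}\Bigr]\ge\frac{(\mathbb E p)^2}{\mathbb E\sqrt{C_x}}\ge\frac{(1-\varepsilon)^2}{\sqrt\tau}.
$$

Next let $u=q(y^\circ\mid x)$, and suppose that $u<1$. Any $z\ne y^\circ$ in the support differs from $y^\circ$ in an active coordinate, so $\lambda=w(z,y^\circ)<1$. The triangle inequality gives $w(y^\circ,y)\ge\lambda\, w(z,y)$ for all $y$. Separating the term $y=y^\circ$ and using $F_x(z)=F_{\max}$, we get

$$
F_{\max}\ge F_x(y^\circ)\ge pr^\circ+\lambda\,(F_{\max}-\lambda pr^\circ).
$$

Rearranging and dividing by $1-\lambda$ yields $F_{\max}\ge(1+\lambda)pr^\circ$. The same inequality holds for the mean $\bar\lambda$ of $\lambda$ under $q(\cdot\mid x)$ conditioned on $z\ne y^\circ$.

Comparing the coefficients of $\gamma_0$ and $\gamma_1$ as before gives $C_x\ge p(1+\bar\lambda)/a^\circ$. Since $a^\circ=1-(1-u)(1-\bar\lambda)$,

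$$
\frac{1+\bar\lambda}{a^\circ}\ge(1+\bar\lambda)\bigl(1+(1-u)(1-\bar\lambda)\bigr)\ge1+\bar\lambda+(1-u)(1-\bar\lambda)\ge2-u .
$$

Thus $pu\ge2p-C_x$, which also holds when $u=1$. Averaging over $x$ gives $\operatorname{acc}\ge2(1-\varepsilon)-\tau$.

Without the budget we may take $\gamma_1=0$. The argument then applies with $1$ in place of $C_x$, which proves the remark after the proposition. □

### B.2 The optimal penalties

Sections B.2–B.4 concern Examples 2.1 and 2.2 under (3). We fix an arbitrary sequence of optima, so the estimates are uniform over optima. Implicit constants may depend on $\rho$, $\alpha$ and $\tau_\infty$.

We first bound the cost of the rare component for every model and every choice of penalties. Put $b=\frac12\log\frac{1-\rho}{\rho}$. For a scalar $\beta\le b$, define

$$
D(\beta)=1-\rho+\rho e^{\beta},\qquad
\kappa(\beta)=1-\frac{(1-e^{-\beta})(1-\rho-\rho e^{2\beta})}{D(\beta)}. \tag{6}
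$$

For $\beta>b$, define $D(\beta)=(\sqrt\rho+\sqrt{1-\rho})^2/(1+e^{-\beta})$ and $\kappa(\beta)=1$. In both cases $0<\kappa\le1$. Let $H=\sum_j\log D(\beta_j)$.

**Lemma B.1.** *For any $(q,\beta)$ and any noisy input $x$ with center $c$,*

$$
\mathbb E_{y\sim\nu_c}\Bigl[\frac1{a(x,y)}\Bigr]\ge\frac{e^H}{v},\qquad\text{where}\quad v=\mathbb E_{z\sim q(\cdot\mid x)}\prod_{j:\,z_j\ne c_j}\kappa(\beta_j)\le1 .
$$

*Proof.* Define $g_j(y_j)$ by its values at $y_j=c_j$ and $y_j\ne c_j$. If $\beta_j\le b$, these are $1$ and $e^{\beta_j}$. Otherwise they are $K/\sqrt{1-\rho}$ and $K/\sqrt\rho$, where $K=(\sqrt\rho+\sqrt{1-\rho})/(1+e^{-\beta_j})$. Let $w_j(z_j,y_j)$ be $1$ if $z_j=y_j$ and $e^{-\beta_j}$ otherwise. Direct substitution gives $\mathbb E_{\nu_c}[g_j]=D(\beta_j)$ and

$$
\mathbb E_{\nu_c}\bigl[g_j(y_j)^2\,w_j(z_j,y_j)\bigr]=
\begin{cases}D(\beta_j)&z_j=c_j,\\ \kappa(\beta_j)D(\beta_j)&z_j\ne c_j.\end{cases}
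$$

For $g=\prod_jg_j$, independence gives $\mathbb E[g]=e^H$ and $\mathbb E[g^2a]=ve^H$. The claim follows from $\mathbb E[1/a]\,\mathbb E[g^2a]\ge(\mathbb E g)^2$. □

Define

$$
\Psi(u)=\log u+\frac1{2\rho}\log\Bigl[(1-u)\Bigl(1-\frac1{\tau_\infty u}\Bigr)\Bigr],\qquad u\in(1/\tau_\infty,1).
$$

This function is strictly concave and tends to $-\infty$ at both endpoints. Its derivative is

$$
\Psi'(u)=\frac1u+\frac1{2\rho}\Bigl(\frac1{u(\tau_\infty u-1)}-\frac1{1-u}\Bigr),
$$

and $\Psi'(u)=0$ rearranges to (4). Thus $u_*$ is the unique maximizer of $\Psi$. Since $\Psi'(u)$ is strictly decreasing in $\tau_\infty$, so is $u_*$. Equation (4) also gives $0\le u_*^2-1/\tau_\infty\le2\rho u_*$. Dividing by $u_*+\tau_\infty^{-1/2}$ proves the bounds on $u_*$ in Theorem 3.3.

**Lemma B.2.** *At an optimum of either example, $\max_j\beta_j\to0$ and $\alpha\eta e^H=\Theta(\tau)$. The total penalty $B=\sum_j\beta_j$ is at least $8\log k$ for large $k$. In Example 2.1, $a(x,\mathbf 0)\to u_*$. In Example 2.2, $\alpha\eta e^H=(1+o(1))(\tau-1)$.*

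*Proof.* Change variables to $s=\log\frac2{1+e^{-\beta}}\in[0,\log2]$, so that $A(\beta)=k\log2-\sum_js_j$. Let $h(s)=\log D(\beta)$. For $\beta\le b$,

$$
h'(s)=\frac{\rho e^\beta}{1-\rho+\rho e^\beta}\,(1+e^\beta),
$$

which increases strictly from $2\rho$ to $1$. For $\beta>b$ we have $h'=1$. So $h$ is convex and continuously differentiable, with $h(0)=0$.

Put $\Lambda=\log\frac{\tau}{\alpha\eta}$, so that $2\log k\le\Lambda=o(k)$. Define $\bar s$ by $kh(\bar s)=\Lambda$. Then $\bar s\to0$ and $\sigma=h'(\bar s)\to2\rho$. Let

$$
R=\sum_j\bigl[h(s_j)-h(\bar s)-\sigma(s_j-\bar s)\bigr].
$$

Each summand is nonnegative. Moreover, for any fixed $b'>0$, each summand with $\beta_j\ge b'$ is at least a positive constant once $k$ is large.

With $L_0=k\log2-k\bar s$, we have the identity

$$
L_0-L=\frac{H-\Lambda-R}{\sigma}+\mathbb E[\log a]. \tag{7}
$$

We use two facts to evaluate trial solutions. First, equal penalties with $H=\Lambda+O(1)$ have $s_j=\bar s+O(1/k)$, and hence $R=o(1)$. Second, if all penalties are at most $b$, then $\mathbb E_{\nu_c}[1/w(c,y)]=e^H$, and so $\mathbb E_{\nu_c}[\log w(c,y)]\ge-H$ by Jensen's inequality.

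*Example 2.1.* Take $q=u_*\delta_{\mathbf 0}+(1-u_*)\delta_{\mathbf 1}$, with equal penalties chosen so that

$$
e^{H-\Lambda}=(1-u_*)\Bigl(1-\frac1{\tau u_*}\Bigr).
$$

Its cost is at most $1/u_*+\eta e^H/(1-u_*)=\tau$. Since $\eta H\to0$, it has $\mathbb E[\log a]\ge\log u_*-o(1)$. By (7), an optimum therefore satisfies

$$
L_0-L\ge\Psi(u_*)-o(1). \tag{8}
$$

Now consider the optimum, and write $a_0=a(x,\mathbf 0)$. Feasibility and Lemma B.1 give

$$
e^{H-\Lambda}\le v\Bigl(1-\frac{1-\eta}{\tau a_0}\Bigr). \tag{9}
$$

In particular $H\le\Lambda$. Since also $\mathbb E[\log a]\le0$, equations (7) and (8) force $R=O(1)$ and $H=\Lambda-O(1)$.

It follows that only $O(1)$ penalties exceed $b/2$, and these contribute $O(1)$ to $H$. As $\log D(\beta)\le\beta$, the sum of the remaining penalties tends to infinity. By (6), there is a constant $c'>0$ with $\max(e^{-\beta},\kappa(\beta))\le e^{-c'\beta}$ on $[0,b/2]$. Hence the numbers

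$$
P(z)=\prod_{j:\,z_j=1}e^{-\beta_j},\qquad P'(z)=\prod_{j:\,z_j=0}\kappa(\beta_j)
$$

have product $o(1)$, uniformly in $z$. Both lie in $[0,1]$, so $P+P'\le1+PP'$. Averaging over $q$ gives $a_0+v\le1+o(1)$.

Substituting this and (9) into (7) and (8), we obtain

$$
\Psi(u_*)-o(1)\le(1-\eta)\log a_0+\frac1\sigma\log\Bigl[(1-a_0+o(1))\Bigl(1-\frac{1-\eta}{\tau a_0}\Bigr)\Bigr]-\frac R\sigma .
$$

By feasibility, every limit point of $a_0$ lies in $[1/\tau_\infty,1]$. The endpoints are excluded because the right side would tend to $-\infty$. Since $u_*$ is the unique maximizer of $\Psi$, we conclude that $a_0\to u_*$ and $R\to0$.

*Example 2.2.* Let $\bar\beta\to0$ be the penalty corresponding to $\bar s$. Predict $e_x$ on each noisy input and $\mathbf 0$ on the clean input, with equal penalties chosen so that $e^{H-\Lambda}=1-e^{\bar\beta}/\tau$. These penalties are at most $\bar\beta$. The cost is therefore at most $e^{\bar\beta}+\alpha\eta e^H=\tau$, and $\mathbb E[\log a]\ge-\bar\beta-\eta H=-o(1)$. So an optimum satisfies

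$$
L_0-L\ge\frac1{2\rho}\log(1-1/\tau_\infty)-o(1).
$$

On the other hand, $a\le1$ and Lemma B.1 show that every feasible point has $e^{H-\Lambda}\le1-(1-\eta)/\tau$. By (7), the optimum has $R\to0$ and $e^{H-\Lambda}\to1-1/\tau_\infty$.

*Conclusion.* In both examples, $R\to0$ implies $\max_j\beta_j\to0$. Hence $H=(\rho+o(1))B$, and so $B=(1+o(1))\Lambda/\rho$. This exceeds $8\log k$ for large $k$ because $\rho<1/4$. The claims about $\alpha\eta e^H=\tau e^{H-\Lambda}$ follow from the estimates of $H-\Lambda$ above. □

### B.3 The weight of the rare component

Split $F_x=F_x^0+F_x^1$ and $J=J^0+J^1$ according to the common and rare components of $p^*$. Write $|J|$ for total mass, and let $d(z,z')=\sum_j\beta_j\,\mathbb I[z_j\ne z'_j]$.

Flipping $y_j$ changes $w$ and $a$ by factors within $e^{\pm\beta_j}$, and changes $r$ by a factor within $e^{\pm2\beta_j}$. Since $\max_j\beta_j\to0$, the terms with $y_j\ne c_j(x)$ make up a fraction $\rho+o(1)$ of $F_x^1(z)$, uniformly in $j$, $z$ and noisy $x$.

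Changing $z_j$ to agree with $c_j(x)$ multiplies those terms by $e^{-\beta_j}$ and the others by $e^{\beta_j}$. It therefore multiplies $F_x^1(z)$ by

$$
\exp\bigl((1-2\rho+o(1))\,\beta_j\bigr)\in[e^{\beta_j/2},e^{\beta_j}]. \tag{10}
$$

For the common component we have exactly $F_x^0(z)=F_x^0(\mathbf 0)\,e^{-d(z,\mathbf 0)}$.

Take an active coordinate $j$. Lemma 2.3(ii) and the fraction just computed give

$$
\gamma_0/2\ge J(z_j\ne y_j)\ge(\rho-o(1))\,|J^1|.
$$

Lemmas B.1 and B.2 give $|J^1|\ge\gamma_1\alpha\eta e^H=\Omega(\gamma_1\tau)$. Hence $\gamma_0>0$. From now on we normalize $\gamma_0=1$ and write $\gamma=\gamma_1$. Then

$$
\gamma\tau=O(1),\qquad |J|=1+\gamma C=O(1). \tag{11}
$$

The next lemma rules out inactive coordinates. Define

$$
E_j=J^0(z_j\ne0)+J^1(z_j\ne c_j(x)),\qquad N_j=J^1(y_j\ne c_j(x)).
$$

Then

$$
|J(z_j\ne y_j)-N_j|\le E_j,\qquad N_j=(\rho+o(1))\,|J^1|. \tag{12}
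$$

**Lemma B.3.** *If $\max_jE_j=O(1/k)$, then $\beta_{\min}=\Omega(\log k/k)$.*

*Proof.* On noisy inputs, the $(x,y)$-marginal of $J^1$ is $p^*(x)\,\eta\,\nu_{c(x)}(y)\,\omega(x,y)$, where $\omega=1+\gamma/a$. Fix such an $x$. Pair each $y$ having $y_j=c_j(x)$ with the string $y'$ obtained by flipping bit $j$. Let $\pi$ be the probability that $z_j\ne c_j(x)$ under the posterior $q(z\mid x)w(z,y)/a(x,y)$. For large $k$ we have $e^{\beta_j}\le2$, so

$$
e^{-\beta_j}\le\frac{a(x,y')}{a(x,y)}=(1-\pi)e^{-\beta_j}+\pi e^{\beta_j}\le1+\pi .
$$

Thus $(1-\pi)\,\omega(x,y)\le\omega(x,y')\le e^{\beta_j}\omega(x,y)$. Summing over inputs and pairs gives

$$
\frac{\rho}{1-\rho}\bigl(|J^1|-N_j-E_j\bigr)\le N_j\le\frac{\rho e^{\beta_j}}{1-\rho}\bigl(|J^1|-N_j\bigr).
$$

Hence $\rho(|J^1|-E_j)\le N_j\le\rho e^{\beta_j}|J^1|$.

Apply the upper bound to a coordinate with the smallest penalty and the lower bound to one with the largest. The latter is active. By Lemma 2.3(ii), (11) and (12),

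$$
\frac1{1+e^{\beta_{\min}}}\le\rho|J^1|+O(\beta_{\min}+1/k)\le\frac1{1+e^{\beta_{\max}}}+O(\beta_{\min}+1/k).
$$

Since $1/(1+e^\beta)=\frac12-(\frac14+o(1))\beta$ as $\beta\to0$, this gives $\beta_{\max}=O(\beta_{\min}+1/k)$. But $\beta_{\max}\ge B/k\ge8\log k/k$, and the claim follows. □

### B.4 The optimal models

*Proof of Theorem 3.3.* We drop the single input from the notation. Let $z$ be in the support of $q$, so that $F(z)=F_{\max}$. Put $d_0=d(z,\mathbf 0)$ and $d_1=d(z,\mathbf 1)$, which sum to $B$.

Suppose that $0<d_0\le B/2$. By (10), $F^1(z)\le e^{-B/4}F^1(\mathbf 1)=o(F_{\max})$. Therefore

$$
F(\mathbf 0)\ge e^{d_0}F^0(z)+e^{-d_0}F^1(z)\ge F(z)+d_0\bigl(F^0(z)-F^1(z)\bigr)>F_{\max},
$$

a contradiction. Suppose instead that $0<d_1\le B/2$. Then $F^0(z)\le e^{-B/2}F^0(\mathbf 0)=o(F_{\max})$, and

$$
F(\mathbf 1)\ge e^{d_1/2}F^1(z)+e^{-d_1}F^0(z)\ge F(z)+d_1\bigl(\tfrac12F^1(z)-F^0(z)\bigr)>F_{\max},
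$$

again a contradiction. So $d_0=0$ or $d_1=0$.

By overwriting inactive coordinates, we obtain an optimum with the same penalties that is supported on $\{\mathbf 0,\mathbf 1\}$. For this optimum $F_{\max}=|J|=O(1)$, and

$$
E_j\le F^0(\mathbf 1)+F^1(\mathbf 0)\le2e^{-B/2}F_{\max}=O(k^{-4}).
$$

Lemma B.3 gives $\beta_{\min}=\Omega(\log k/k)$. In particular there were no inactive coordinates, so the original $q$ is supported on $\{\mathbf 0,\mathbf 1\}$.

Finally, $a(\mathbf 0)=u+(1-u)e^{-B}$, while $\operatorname{acc}=u+O(\eta)$ and $\operatorname{racc}=a(\mathbf 0)+O(\eta)$. By Lemma B.2, all of these converge to $u_*$. The properties of $u_*$ were established in Section B.2. □

*Proof of Theorem 3.4.* Let $x$ be noisy and let $j\ne x$ be active. Changing $z_j$ from $1$ to $0$ strictly increases $F_x^0$, and by (10) it also increases $F_x^1$. So every prediction in the support has $z_j=0$. On the clean input, the same holds for all active $j$.

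Overwrite the inactive coordinates with zeros. The resulting optimum predicts $\mathbf 0$ on the clean input and is supported on $\{\mathbf 0,e_x\}$ on each noisy input. For noisy $x$ and $z\in\{\mathbf 0,e_x\}$, we then have $a(x,y)=(1+o(1))\,w(z,y)$ uniformly in $x$ and $y$. Lemma B.2 and (11) give

$$
\begin{aligned}
F_x^0(z)&=1+\gamma+o(1),\\
F_x^1(z)&=(1+o(1))\,\eta\,(1+\gamma e^H)=\frac{\gamma(\tau-1)}{\alpha}+o(1).
\end{aligned}\tag{13}
$$

Both quantities are $O(1)$. Only the input $x=j$ contributes to $E_j$, so $E_j=O(1/k)$. Lemma B.3 gives $\beta_{\min}=\Omega(\log k/k)$, and again nothing was overwritten.

Lemma 2.3(ii) and (12) now give $\rho|J^1|\to1/2$. By (13), $|J^1|=\gamma(\tau-1)+o(1)$. Hence $\gamma(\tau-1)\to1/(2\rho)$. Combining this with (10) and (13),

$$
\frac{F_x(e_x)-F_x(\mathbf 0)}{\beta_x}\longrightarrow\frac{1-2\rho}{2\rho\alpha}-1-\frac1{2\rho(\tau_\infty-1)},
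$$

uniformly in noisy $x$. The limit is positive by (5), so $q(\cdot\mid x)=\delta_{e_x}$ for large $k$. The accuracy follows from $p^*(e_x\mid x)=\eta(1-\rho)^k$. □

*Proof of Corollary 3.5.* Choose $\rho>0$ with $1-4\rho>1/(\tau_0-1)$. Then (5) holds for $\alpha=1$ and every $\tau_\infty\in[\tau_0,\infty]$. If no $c$ worked, there would be counterexamples with $k_n\to\infty$ and $\tau_0\le\tau_n\le e^{k_n/n}$. A subsequence of them would satisfy (3), contradicting Theorem 3.4. □

*Proof of Theorem 3.1.* Proposition 3.2 and $\varepsilon\le L^*$ show that the limits are at least the stated values.

Both examples have $L^*\to0$ as $k\to\infty$. For relaxed accuracy, apply Theorem 3.3 and let $\rho\downarrow0$. For accuracy, take any $0<\alpha<\min(\tau-1,1)$. Condition (5) holds for small $\rho$, so by Theorem 3.4 every optimum has accuracy $1-\alpha+o(1)$. Now let $\alpha\uparrow\min(\tau-1,1)$. □

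### B.5 Amount of inference needed to recover

*Proof of Proposition 3.6.* (i) Take $\beta=\infty$ and $q(y\mid x)=(1-\mu)p^*(y\mid x)+\mu/|\mathcal Y|$. On each input, the most likely output contributes at most $1/(1-\mu)\le2$ to the cost. The other outputs contribute at most $\varepsilon|\mathcal Y|/\mu$ on average. So this point is feasible, and its loss is at most $L^*-\log(1-\mu)$.

At an optimum, put $t=e^{-\beta_{\min}}$. Then $a(x,y)\le t+(1-t)\,q(y\mid x)$ and $e^{A(\beta)}\ge1+t$. Jensen's inequality gives

$$
(1-\mu)e^{-L^*}\le e^{-L}\le e^{-A(\beta)}\operatorname{racc}\le\frac{1-t}{1+t}\operatorname{acc}+\frac{2t}{1+t}\cdot\frac12\le\max\bigl(\operatorname{acc},\tfrac12\bigr).
$$

The left side exceeds $1/2$, which proves (i).

(ii) Take one input and one constraint, with $|\mathcal Y|=m\to\infty$. Give one common output probability $1-\varepsilon$, where $\varepsilon=1/\log^2m$. Spread the rest uniformly over $N=\lfloor\xi^2m\rfloor$ rare outputs. Then $L^*\to0$. Set

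$$
\tau=\frac1\xi+\frac{\varepsilon N}{1-\xi}.
$$

Consider the model that puts mass $\xi$ on the common output and spreads the rest uniformly over the rare outputs. It is feasible at $\beta=\infty$, with loss $\log(1/\xi)+o(1)$. Since $A\le L$, an optimum satisfies $1+(m-1)e^{-\beta}\le1/\xi+o(1)$. Thus $Ne^{-\beta}\le\xi$ for large $m$.

Let $u$ be the mass that this optimum puts on the common output. The acceptance probabilities of the rare outputs sum to at most $1-u+\xi$. The arithmetic–harmonic mean inequality then gives

$$
\tau\ge\frac{\varepsilon N}{1-u+\xi}.
$$

Since $\varepsilon N/\tau\to1-\xi$, we obtain $u\le2\xi+o(1)$. The result follows from $\operatorname{acc}\le u+\varepsilon$. □
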